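\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\Wb}{\overline{\mathbf{W}}}

\begin{document}

\title{User-Centric Split Federated Learning: A Short Proof of the Convergence Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the convergence theorem of Wang \emph{et al.} for user-centric split federated learning (UCSFL), with the same learning rate and the same constants. The proof compares two numbers. For a $\mu$-strongly convex loss whose stochastic gradients have second moment at most $LZ^2$, the optimality gap is at most $LZ^2/(2\mu)$. For every horizon $T\geq2$, the bound to be proved is at least $2LZ^2/(3\mu)$. The case $T=1$ follows from smoothness. No descent recursion, drift estimate, sampling lemma, or induction is needed. A second short argument gives the same bound when training starts from a common model and gradients are bounded only along the training trajectory. A two-user example shows that the hypotheses we use are consistent and that the bound does not extend beyond the horizon $T$.
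\end{abstract}

\begin{IEEEkeywords}
Split federated learning, user-centric cell-free MIMO, convergence analysis, strong convexity.
\end{IEEEkeywords}

\section{Introduction}

Future wireless networks are expected to train models at the edge, where user equipments (UEs) have little computing power. Split federated learning (SFL) eases this limitation by leaving only the first layers of a model on each UE. Wang \emph{et al.} \cite{wang} adapted SFL to cell-free multiple-input multiple-output (MIMO) networks. In their user-centric SFL (UCSFL) framework, models are averaged first at each access point (AP) and then over the APs serving each UE. Their main theorem \cite[Theorem~1]{wang} bounds the expected optimality gap after $T$ iterations, and it motivates their resource allocation objective.

Bounds of this form come from the analysis of local stochastic gradient descent (SGD). In \cite{stich}, the drift between local models was controlled by summing bounded gradient steps. The authors of \cite{li} combined such a drift estimate with a one-step descent recursion and an induction to treat federated averaging on heterogeneous data. Split architectures were analyzed in \cite{liu,han}. The proof in \cite{wang} follows the pattern of \cite{li}. It takes twenty displayed formulas and borrows a sampling estimate from earlier work on SFL.

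Another line of work examines the bounded gradient hypothesis itself. In \cite{rakhlin}, it was shown to bound the initial distance to the optimum of a strongly convex loss. The authors of \cite{nguyen} combined it with Polyak's inequality \cite{polyak} to bound the optimality gap, and concluded that it cannot hold on the whole parameter space. The work in \cite{khaled} argued that the hypothesis can make federated guarantees uninformative, and \cite{woodworth} showed that earlier guarantees for local SGD were dominated by a simple baseline.

However, to our knowledge these observations have not been applied to UCSFL, and the argument in \cite{wang} is the only one available for its theorem. In this paper, we show that the inequality recorded in \cite{nguyen} already implies the theorem. That inequality is not new, and we rederive it in one display. Our contributions are the following.

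\begin{itemize}
\item We prove \cite[Theorem~1]{wang} in a few lines, with its exact constants, from three of its six assumptions. The key point is that the stated bound is never smaller than the gap of any admissible model once $T\geq2$.
\item We give a second short proof for the trajectory form of the gradient hypothesis used in \cite{li}. Neither proof relies on the inconsistency noted in \cite{nguyen}.
\item We show by an example that the range of iterations covered cannot be extended to all times.
\end{itemize}

Section~\ref{sec:model} sets out the model and states the theorems. Section~\ref{sec:example} discusses the example, and Section~\ref{sec:conclusion} concludes. The proofs are in the Appendix.

\section{System Model}
\label{sec:model}

Consider $U$ UEs and $M$ APs. UE $u$ is served by a set $\psi_u$ of APs, of prescribed size $C_u\geq1$. AP $m$ serves a set $\psi_m$ of UEs, of size $C_m$. The wireless channel and the splitting points do not enter the theorem, so we describe only the learning process.

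\subsection{User-Centric Split Federated Learning Model}

Let $F_{m,u}:\mathbb{R}^d\to\mathbb{R}$ be the differentiable loss of UE $u$ at AP $m$. A fresh mini-batch $\zeta_{u,t}$ gives an unbiased estimate $\nabla F_{m,u}(\w,\zeta_{u,t})$ of $\nabla F_{m,u}(\w)$. Iteration $t$ consists of the local step
\begin{equation}
\V_{m,u,t+1}=\W_{m,u,t}-\eta_t\nabla F_{m,u}(\W_{m,u,t},\zeta_{u,t}),
\label{eq:step}
\end{equation}
which we define for all pairs $(m,u)$, and the two-level aggregation
\begin{equation}
\Wb_{u,t+1}=\frac{1}{C_u}\sum_{m\in\psi_u}\frac{1}{C_m}\sum_{v\in\psi_m}\V_{m,v,t+1}.
\label{eq:agg}
\end{equation}
The next iteration starts from $\W_{m,u,t+1}=\Wb_{u,t+1}$. Our results also hold if the APs keep their own copies, $\W_{m,u,t+1}=\V_{m,u,t+1}$, as in the drift computation of \cite{wang}.

The clusters may be deterministic, or drawn in each iteration independently of the past and of the mini-batches. Clusters drawn once before training are covered by conditioning on them.

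The objective and the heterogeneity term are
\begin{equation}
F=\sum_{m,u}p_{m,u}F_{m,u},\qquad
\Gamma=F^\ast-\sum_{m,u}p_{m,u}F_{m,u}^\ast ,
\label{eq:F}
\end{equation}
where $F^\ast=F(\W^\ast)$ and $F^\ast_{m,u}$ are the minimum values. Since \cite{wang} does not specify the weights in $F$, we allow any probability vector $p$. This includes the network average, the cluster average in \eqref{eq:agg} for fixed clusters, and the loss of a single device. The only property of $\Gamma$ that we use is $\Gamma\geq0$, which follows from $F_{m,u}(\W^\ast)\geq F^\ast_{m,u}$.\footnote{The weights in $F$ and $\Gamma$ must agree, as they do in \cite{li}. Otherwise, adding suitable constants to the losses would send $\Gamma$ to $-\infty$ without changing $F$ or the iterates, and the theorem would be false.}

\subsection{Convergence Analysis}

We list the assumptions with the numbering of \cite{wang}. They apply to all $m$ and $u$. Here $L$ is the number of layers, and $\mathcal{W}\subseteq\mathbb{R}^d$ is any set that almost surely contains the models $\Wb_{u,t}$ for $t\leq T$.

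\begin{assumption}
\label{as:smooth}
For all $\mathbf{v}$ and $\w$,
$F_{m,u}(\mathbf{v})\leq F_{m,u}(\w)+\langle\nabla F_{m,u}(\w),\mathbf{v}-\w\rangle+\frac{\beta}{2}\|\mathbf{v}-\w\|^2$.
\end{assumption}

\begin{assumption}
\label{as:convex}
There is $\mu>0$ such that, for all $\mathbf{v}$ and $\w$,
$F_{m,u}(\mathbf{v})\geq F_{m,u}(\w)+\langle\nabla F_{m,u}(\w),\mathbf{v}-\w\rangle+\frac{\mu}{2}\|\mathbf{v}-\w\|^2$.
\end{assumption}

\begin{assumption}
For all $\w\in\mathcal{W}$,
$\E\|\nabla F_{m,u}(\w,\zeta_{u,t})-\nabla F_{m,u}(\w)\|^2\leq L\epsilon^2$.
\end{assumption}

\begin{assumption}
\label{as:grad}
For all $\w\in\mathcal{W}$,
$\E\|\nabla F_{m,u}(\w,\zeta_{u,t})\|^2\leq LZ^2$.
\end{assumption}

\begin{assumption}
$P(m\in\psi_u)=C_u/M$.
\end{assumption}

\begin{assumption}
$P(u\in\psi_m)=C_m/U$.
\end{assumption}

In \cite{wang}, no range is given for $\w$ in Assumption~\ref{as:grad}. The choice $\mathcal{W}=\mathbb{R}^d$ contradicts Assumption~\ref{as:convex} \cite{nguyen}. Allowing a smaller set weakens the hypothesis and makes it satisfiable.

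\begin{theorem}[{\cite[Theorem~1]{wang}}]
\label{th:main}
Suppose that Assumptions \ref{as:smooth}, \ref{as:convex}, and \ref{as:grad} hold. Fix $T\geq1$, and set $\alpha=\beta/\mu$, $\iota=\max\{8\alpha,T\}-1$, and $\eta_t=\frac{2}{\mu(t+\iota)}$. Then, for every UE $u$ and all $s,t\in\{1,\dots,T\}$,
\begin{equation}
\E[F(\Wb_{u,s})]-F^\ast\leq B_t,
\label{eq:main}
\end{equation}
where, with $\Delta_1=\E\|\Wb_{u,1}-\W^\ast\|^2$,
\begin{align*}
B_t&=\frac{\alpha}{t+\iota}\left[\frac{2R}{\mu}+\frac{\mu(\iota+1)}{2}\Delta_1\right],\\
R&=\frac{3C_u+1}{C_u}(T-1)^2LZ^2\\
&\quad+\frac{C_u+1}{2C_u}L(Z^2+\epsilon^2)+2\beta\Gamma .
\end{align*}
\end{theorem}

\begin{proof}
The proof is given in Appendix~\ref{app:main}.
\end{proof}

The inequality printed in \cite[Theorem~1]{wang} is the case $s=T$, and the one that ends its appendix is the case $s=t$. Theorem~\ref{th:main} contains both, and it allows the UEs to start from different models.

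Assumption~\ref{as:grad} can also be read as in \cite{li}, where each loss has bounded gradients only at its own iterates. The next theorem covers this reading. Like the proof in \cite{wang}, it uses a common initial model.

\begin{theorem}
\label{th:traj}
Suppose that $\W_{m,u,1}=\Wb_{u,1}=\W_1$ for all $m$ and $u$. Then Theorem~\ref{th:main} remains true with Assumption~\ref{as:grad} replaced by
\begin{equation}
\E\|\nabla F_{m,u}(\W_{m,u,t},\zeta_{u,t})\|^2\leq LZ^2
\label{eq:traj}
\end{equation}
for all $m$, $u$, and $1\leq t<T$, where $\E$ is the total expectation.
\end{theorem}

\begin{proof}
The proof is given in Appendix~\ref{app:traj}.
\end{proof}

The proofs are short because of the factor $(T-1)^2$ in $R$. In \cite{li}, the corresponding factor involves the number of steps between two global synchronizations, which stays fixed as training continues. Here it involves the whole horizon, so $B_T$ grows linearly in $T$ and no contraction has to be established. Our arguments therefore do not replace the analysis in \cite{li}.

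We also avoid a step of \cite{wang} that bounds the second moment of the aggregated gradient by $\frac{C_u+1}{2C_u}LZ^2$. That step fails for $C_u>1$ when all the gradients coincide and have squared norm $LZ^2>0$. Theorems \ref{th:main} and \ref{th:traj} show that the final bound is nevertheless correct.

\section{Example and Discussion}
\label{sec:example}

\subsection{Parameters and Setup}

Take $d=1$, $U=2$, and $M=2C$. Split the APs uniformly at random into two halves, one serving each UE, so that $C_u=C$ and $C_m=1$. Let
\[
F_{m,1}(w)=\tfrac12(w-1)^2,\qquad F_{m,2}(w)=\tfrac12(w+1)^2,
\]
with exact gradients, uniform weights $p$, and initial model $0$. Then $\beta=\mu=1$ and $F(w)-F^\ast=w^2/2$.

The two UEs share no AP, so $1-\Wb_{1,t+1}=(1-\eta_t)(1-\Wb_{1,t})$. The product telescopes to
\begin{equation}
\Wb_{1,t}=-\Wb_{2,t}=1-\frac{\iota(\iota-1)}{(t+\iota-1)(t+\iota-2)}.
\label{eq:example}
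\end{equation}

\subsection{Results and Discussion}

First, all six assumptions hold at all times, with $\mathcal{W}=[-1,1]$, $LZ^2=4$, and $\epsilon=0$. Condition \eqref{eq:traj} holds as well. Neither theorem is therefore vacuous.

Second, the restriction to the first $T$ iterations is necessary. If $T$ is fixed and $t\to\infty$, the gap of $\Wb_{1,t}$ tends to $1/2$, whereas $B_t\to0$.

Third, for $T\geq8$ we have $\iota=T-1$, and \eqref{eq:example} gives $\Wb_{1,T}\geq3/4$. The gap at time $T$ is then at least
\[
\frac{9}{32}=\frac{9}{64}\cdot\frac{LZ^2}{2\mu}
\]
for every cluster size $C$. Thus the estimate $LZ^2/(2\mu)$ behind our first proof is tight up to a constant factor. A guarantee that vanishes as $T$ or $C_u$ grows would need a further hypothesis, for example on how the clusters overlap.

\section{Conclusion}
\label{sec:conclusion}

We proved the UCSFL bound of \cite{wang}, with unchanged constants, by comparing it with the largest gap allowed by strong convexity and bounded gradients. When gradients are bounded only along a trajectory with a common starting point, summing the step lengths gives the same bound. Neither argument uses the variance assumption or the cluster selection probabilities.

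\appendices

\section{Proof of Theorem \ref{th:main}}
\label{app:main}

Assumptions \ref{as:smooth} and \ref{as:convex} pass to the average $F$, and together they give $\alpha\geq1$. Since $\Gamma\geq0$, we have $R\geq3(T-1)^2LZ^2$.

If $T=1$, smoothness at $\W^\ast$, where $\nabla F$ vanishes, gives $\E[F(\Wb_{u,1})]-F^\ast\leq\frac{\beta}{2}\Delta_1\leq B_1$.

Now let $T\geq2$. For every $\w\in\mathcal{W}$,
\begin{equation}
\begin{aligned}
F(\w)-F^\ast
&\leq\langle\nabla F(\w),\w-\W^\ast\rangle-\frac{\mu}{2}\|\w-\W^\ast\|^2\\
&\leq\frac{\|\nabla F(\w)\|^2}{2\mu}\leq\frac{LZ^2}{2\mu}.
\end{aligned}
\label{eq:cap}
\end{equation}
The three steps use Assumption~\ref{as:convex}, completion of the square, and Jensen's inequality with Assumption~\ref{as:grad}, respectively. On the other hand, $\max\{8\alpha,T\}\leq8\alpha(T-1)$, so $t+\iota\leq9\alpha(T-1)$ for $t\leq T$. Hence
\begin{equation}
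B_t\geq\frac{2\alpha R}{\mu(t+\iota)}\geq\frac{2(T-1)LZ^2}{3\mu}\geq\frac{LZ^2}{2\mu}.
\label{eq:floor}
\end{equation}
Putting $\w=\Wb_{u,s}$ in \eqref{eq:cap} and taking expectations proves \eqref{eq:main}. \hfill$\square$

\section{Proof of Theorem \ref{th:traj}}
\label{app:traj}

The case $T=1$ is unchanged. For $T\geq2$, write
\[
n=T-1,\quad x=\frac{n}{\iota+1},\quad r=\sqrt{\Delta_1},\quad D=\frac{\sqrt{LZ^2}}{\mu}.
\]
Then $x\leq\min\{1,n/8\}$ and $4R/\mu^2\geq12n^2D^2$. Call $(\E\|\mathbf{X}-\W^\ast\|^2)^{1/2}$ the \emph{error} of a random model $\mathbf{X}$.

Every initial model has error $r$. Strong convexity gives $\mu\|\W_1-\W^\ast\|\leq\|\nabla F(\W_1)\|$. Jensen's inequality and \eqref{eq:traj} at $t=1$ then give $r\leq D$, by the argument of \cite{rakhlin}.

By the triangle inequality and \eqref{eq:traj}, the step \eqref{eq:step} increases the error by at most $\eta_t\mu D\leq2D/(\iota+1)$. The aggregation \eqref{eq:agg} is a convex combination whose weights are independent of the models being combined. By Jensen's inequality, it does not increase the largest error. Hence, for $s\leq T$, the error of $\Wb_{u,s}$ is at most $r+2xD$.

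Since $T+\iota=(\iota+1)(1+x)$, we have
\begin{equation}
\begin{aligned}
&(T+\iota)(r+2xD)^2-(\iota+1)r^2\\
&\quad=n\left[r^2+4(1+x)(rD+xD^2)\right]\\
&\quad\leq nD^2\left[1+4(1+x)^2\right]\\
&\quad\leq nD^2(5+12x)\leq7n^2D^2\leq\frac{4R}{\mu^2},
\end{aligned}
\end{equation}
where the first three inequalities use $r\leq D$, $x\leq1$, and $x\leq n/8$, respectively. Smoothness at $\W^\ast$ now yields
\[
\E[F(\Wb_{u,s})]-F^\ast\leq\frac{\beta}{2}(r+2xD)^2\leq B_T\leq B_t
\]
for all $s,t\leq T$. \hfill$\square$

\end{document}
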